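\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsfonts,amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{setting}[definition]{Setting}
\theoremstyle{plain}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{lemma}[definition]{Lemma}

\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\R}{\mathbb R}
\newcommand{\dx}{\,\mathrm dx}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Deep Ritz through a bottleneck}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The known $\Gamma$-convergence results for the deep Ritz method hold in the weak topology, but assume that the networks are dense in norm. We show that weak density is not enough and identify what the method can compute instead. We consider ReLU networks from $\R^d$ to $\R^m$ of sufficient fixed depth in which one interior layer keeps a width $k<\min\{d,m\}$ while the others grow. For $k\ge4$ every function in $H^1_0$ is a weak limit of such networks, but the regularised Dirichlet energies $\Gamma$-converge to an integral functional with a non-convex density. We determine this density up to a factor $k/(k-1)$, and exactly on all matrices whose $k$ largest singular values agree. For $k\le2$ all weak limits have gradients of rank at most $k$. For the $p$-Dirichlet energy the transition between the two regimes occurs at $p=\lceil k/2\rceil$. The endpoint for odd $k$, which for the Poisson problem is the case $k=3$, remains open.
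\end{abstract}

\noindent\textbf{Keywords:} Deep ReLU networks, Bottleneck layers, $\Gamma$-Convergence, Quasiconvexity

\tableofcontents

\section{Introduction}

The deep Ritz method of \cite{EYu} solves an elliptic boundary value problem by training a network on the variational energy plus a penalty for the boundary values. Its convergence for ReLU networks of growing width was established in \cite{MZ19} by means of $\Gamma$-convergence. This was later complemented by error estimates and extended to a large class of nonlinear energies (cf.\ \cite{MZ21} and \cite{DMZ} respectively). These results rest on approximation in the \emph{norm} of the energy space, which is hypothesis (H1) of \cite{MZ19}. However, both the $\Gamma$-convergence and the conclusion of that paper refer to the \emph{weak} topology. One may therefore ask whether weak density would do and, if not, what the method converges to.

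We study this question for an architecture in which a single hidden layer does not grow. Think of $m$ Poisson problems that are solved by one network whose outputs share $k$ latent variables. The Jacobian of such a network has rank at most $k$, so that density in the norm of $H^1$ plainly fails for $k<\min\{d,m\}$. On the other hand, one latent variable suffices for density in $L^2$ (cf.\ the coding schemes in \cite{Park}, \cite{Kim}). The weak topology of $H^1$ lies between the two, and the task is to find out how much energy it costs to pass through the bottleneck.

\subsection*{Main result}

We describe the results for the Poisson problem. Let $\Omega\subset\R^d$ be a bounded Lipschitz domain, $f\in L^2(\Omega,\R^m)$ and $k<\min\{d,m\}$. We consider networks $u_\theta$ that consist of an encoder and a decoder of width $n$ and logarithmic depth, joined by a layer of width $k$. They are trained on
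\[
L_n(\theta)=\frac12\int_\Omega|\nabla u_\theta|^2\dx-\int_\Omega f\cdot u_\theta\dx+n\int_{\partial\Omega}|u_\theta|^2\,\mathrm ds .
\]
Let $k\ge4$. By Theorem \ref{thm:gamma}, every element of $H^1_0(\Omega,\R^m)$ is the weak limit of a sequence of such networks with zero boundary values, and the energies $\Gamma$-converge to
\[
F(u)=\frac12\int_\Omega W(\nabla u)\dx-\int_\Omega f\cdot u\dx,\qquad u\in H^1_0(\Omega,\R^m).
\]
Here $W$ is the largest quasiconvex function of quadratic growth that agrees with $|A|^2$ on the matrices of rank at most $k$. Consequently, quasi-minimisers converge to the true solution if and only if its gradient has rank at most $k$ almost everywhere. In Theorem \ref{thm:density} we show that $W$ lies between an explicit convex function $N_k$ and $\frac k{k-1}N_k$. Further, in terms of the singular values $\sigma_1\ge\sigma_2\ge\dots$ of $A$, we have
\[
W(A)=\frac2{k-1}\sum_{i<l}\sigma_i\sigma_l\qquad\text{whenever }\sigma_1=\dots=\sigma_k .
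\]
In particular, the bottleneck multiplies the energy of the identity on $\R^d$ by exactly $(d-1)/(k-1)$. For $k\le2$ the situation is different, since by Theorem \ref{thm:rigid} no function whose gradient has rank above $k$ on a set of positive measure can be reached with bounded energy.

For the $p$-Dirichlet energy we prove the corresponding $\Gamma$-convergence for $1<p<\lceil k/2\rceil$ and show that it fails for $p>\lceil k/2\rceil$. It also holds at the endpoint for even $k\ge4$. We do not settle the endpoint for odd $k$.

\subsection*{Related work}

Gaps between the infima of an energy over different function classes are studied, for Barron and Lipschitz functions, in \cite{RW}. The difference between the rank of the Jacobian and the smallest possible bottleneck is emphasised in \cite{Jacot}, and topological lower bounds on the width for uniform approximation can be found in \cite{RenLim} and \cite{ChuWeinkove}. We are not aware of an earlier identification of the $\Gamma$-limit under a width constraint.

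Sobolev homeomorphisms with gradients of rank at most $k$ exist for all $p<k+1$ (cf.\ \cite{LiuMaly}, \cite{FMO}). Our threshold is about half of this, because factorising through $\R^k$ is a global condition. The main new step is Proposition \ref{prop:factor}, which implies that below the threshold this global condition costs no more energy than the rank condition alone. Its proof uses projections onto skeleta as in \cite{FF}, \cite{Bethuel} and \cite{HangLin}, and an average over translations as in \cite{HardtLin}. Our explicit lower bound for $W$ comes from the null Lagrangians of \cite{Lin} and \cite{AvLin}. The upper bound is a staircase laminate in the spirit of \cite{Faraco}, which turns out to coincide with the priority sampling scheme of \cite{DLT}.

\section{Notation and preliminaries}

Throughout, $\Omega\subset\R^d$ is a bounded Lipschitz domain, $1<p<\infty$ and $1\le k<\min\{d,m\}$. Matrices carry the Frobenius norm, and we abbreviate $W^{1,p}=W^{1,p}(\Omega,\R^m)$ and $W^{1,p}_0=W^{1,p}_0(\Omega,\R^m)$.

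\subsection{Preliminaries from neural network theory}

A ReLU network of depth $L$ is a tuple of affine maps $T_1,\dots,T_L$. Its realisation is the function $T_L\circ\rho\circ\dots\circ\rho\circ T_1$, where $\rho(t)=\max\{0,t\}$ acts componentwise. We call a map \emph{piecewise linear} if it is continuous and affine on each cell of a finite hyperplane arrangement, and we set $\ell(d)\coloneqq\lceil\log_2(d+1)\rceil+1$.

\begin{theorem}[Representation, \cite{Arora}]\label{thm:arora}
The realisations of ReLU networks of depth $\ell(d)$ with input dimension $d$ are exactly the piecewise linear maps on $\R^d$.
\end{theorem}

\begin{definition}[Bottleneck networks]
We denote by $\mathcal A_n\subset W^{1,p}$ the set of realisations of ReLU networks from $\R^d$ to $\R^m$ of depth $\ell(d)+\ell(k)$ in which hidden layer number $\ell(d)$ has $k$ neurons and all other hidden layers have at most $n$ neurons.
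\end{definition}

The sets $\mathcal A_n$ are increasing and closed under multiplication by scalars. Their elements have the form $g\circ h$ with piecewise linear maps $h\colon\R^d\to\R^k$ and $g\colon\R^k\to\R^m$, so their gradients have rank at most $k$.

We write $\mathcal P$ for the piecewise linear maps $\R^d\to\R^m$ with compact support in $\Omega$. Further, let $\mathcal B\subset\mathcal P$ consist of all compositions $g\circ h$ of piecewise linear maps as above for which $h$ has compact support in $\Omega$ and $g(0)=0$. Each element of $\mathcal B$ belongs to $\mathcal A_n$ for large $n$. Indeed, after a translation of $\R^k$ the components of $h$ are positive, so that $\rho\circ h=h$, and Theorem \ref{thm:arora} applies to both factors. The norm closure of $\mathcal B$ in $W^{1,p}_0$ is denoted by $\overline{\mathcal B}$.

\subsection{Reminder on $\Gamma$-convergence and quasiconvexity}

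Functionals $F_n\colon W^{1,p}\to(-\infty,\infty]$ are said to \emph{$\Gamma$-converge} to $F$ if $F(u)\le\liminf F_n(u_n)$ whenever $u_n\rightharpoonup u$, and if every $u$ has a \emph{recovery sequence} $u_n\rightharpoonup u$ with $F_n(u_n)\to F(u)$. We call $(u_n)$ a sequence of \emph{quasi-minimisers} if $F_n(u_n)-\inf F_n\to0$. Suppose that $F_n$ $\Gamma$-converges to $F\not\equiv\infty$ and that the sublevel sets of the $F_n$ are bounded uniformly in $n$. Then $\inf F_n\to\min F$, and the weak accumulation points of sequences of quasi-minimisers are precisely the minimisers of $F$ (cf.\ \cite{DalMaso}).

\begin{definition}[Quasiconvexity]
Let $Q=(0,1)^d$. A continuous function $V\colon\R^{m\times d}\to\R$ is \emph{quasiconvex} if $V(A)\le\int_QV(A+\nabla\phi)\dx$ for all $A$ and all $\phi\in C_c^\infty(Q,\R^m)$.
\end{definition}

Convex functions of the minors of $A$ are quasiconvex, and so is the maximum of two quasiconvex functions. Quasiconvex functions are convex along lines of rank one, and every real-valued function with this last property is continuous (cf.\ \cite{Dacorogna}).

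\begin{theorem}[Lower semi-continuity, \cite{AF}]\label{thm:lsc}
If $V$ is quasiconvex and $0\le V(A)\le C(1+|A|^p)$, then $u\mapsto\int_\Omega V(\nabla u)\dx$ is sequentially weakly lower semi-continuous on $W^{1,p}$.
\end{theorem}

We will also use two standard facts about cut-off functions.
\begin{enumerate}
\item[(C1)] Let $Z\subset\R^l$ be a finite union of simplices of dimension at most $l-p$. Then there are functions $\chi\in C_c^\infty(\R^l,[0,1])$ of arbitrarily small $W^{1,p}$-norm with $\chi=1$ near $Z$. For $Z=\{0\}$ they can be chosen radial and with arbitrarily small support.
\item[(C2)] If $0\le\chi_i\le1$ and $\chi_i\to0$ in $W^{1,p}(U)$, then $\chi_iG\to0$ in $W^{1,p}(U)$ for every bounded $G\in W^{1,p}(U)$.
\end{enumerate}
The first follows from a logarithmic cut-off in the variables normal to each simplex, and the second from the product rule and dominated convergence.

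\section{$\Gamma$-convergence for variational energies of bottleneck networks}

In this section we first identify the $\Gamma$-limit for small exponents. We then show that the restriction on the exponent is necessary, and finally we compute the limiting density and discuss an example.

\begin{setting}\label{setting}
Let $f\in(W^{1,p})'$ and $1\le\lambda_n\to\infty$. We define
\[
F_n(u)=\begin{cases}\displaystyle\frac1p\int_\Omega|\nabla u|^p\dx+\lambda_n\int_{\partial\Omega}|u|^p\,\mathrm ds-f(u)&u\in\mathcal A_n,\\[.3cm]\infty&u\notin\mathcal A_n.\end{cases}
\]
The \emph{true solution} $u_f$ is the unique minimiser of $\frac1p\int_\Omega|\nabla u|^p\dx-f(u)$ in $W^{1,p}_0$. We call a function $V\colon\R^{m\times d}\to[0,\infty)$ \emph{admissible} if it is quasiconvex, bounded by some multiple of $1+|A|^p$, and satisfies $V(A)\le|A|^p$ whenever $\rank A\le k$. We set $W(A)\coloneqq\sup\{V(A):V\text{ admissible}\}$ and
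\[
F(u)=\begin{cases}\displaystyle\frac1p\int_\Omega W(\nabla u)\dx-f(u)&u\in W^{1,p}_0,\\[.3cm]\infty&u\notin W^{1,p}_0.\end{cases}
\]
\end{setting}

\subsection{$\Gamma$-convergence for small exponents}

The relevant condition on the exponent is
\begin{equation}\label{S}\tag{S}
p\le\frac k2\quad\text{if $k$ is even},\qquad p<\frac{k+1}2\quad\text{if $k$ is odd}.
\end{equation}
For $p=2$ it says that $k\ge4$. With $j\coloneqq\lfloor k/2\rfloor$ it is equivalent to the two inequalities $p<j+1$ and $p\le k-j$.

\begin{theorem}[$\Gamma$-convergence]\label{thm:gamma}
Assume \eqref{S}. Then $W$ is admissible and $|A|^p\le W(A)\le C|A|^p$ with $C=C(d,k,p)$. The equality $W(A)=|A|^p$ holds if and only if $\rank A\le k$. The sequence $(F_n)_{n\in\mathbb N}$ $\Gamma$-converges to $F$, and every $u\in W^{1,p}_0$ has a recovery sequence with $u_n\in\mathcal A_n\cap W^{1,p}_0$.
\end{theorem}

The core of the proof is the following result. It is essential that no energy is lost where the rank is already at most $k$.

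\begin{proposition}[Factorisation]\label{prop:factor}
Assume \eqref{S}. There is $M=M(d,k,p)>0$ such that for all $v\in\mathcal P$ and $\varepsilon>0$ there is $u\in\mathcal B$ with $\norm{u-v}_{L^p}\le\varepsilon$ and
\[
\int_\Omega|\nabla u|^p\dx\le\int_\Omega|\nabla v|^p\dx+M\int_{\{\rank\nabla v>k\}}|\nabla v|^p\dx+\varepsilon .
\]
\end{proposition}

The idea is to give each affine piece of rank at most $k$ its own ball in the latent space $\R^k$. The rest of the domain is collapsed onto the $j$-skeleton of a fine mesh, which has finite cost since $p<j+1$. This skeleton fits into $\R^k$ up to isolated double points. Its image may run through the balls, where the decoder is then asked to take two different values. Since $p\le k-j$, these conflicts occur on a set of zero capacity and can be resolved at arbitrarily small cost.

\begin{proof}
\textbf{Step 1: Collapsing onto a skeleton.} Fix a finite hyperplane arrangement on whose cells $v$ is affine, and let $P_1,\dots,P_N$ be the open cells on which $1\le\rank\nabla v\le k$. They are convex and contained in $\supp v$. Consider the standard triangulation of $\R^d$ into congruent simplices (the Kuhn triangulation), scaled so that they have diameter $\eta$. Let $\varphi_a$ be the hat function of the vertex $a$, let $X$ be the union of the $j$-dimensional faces and let $\pi$ be the projection onto $X$ from Lemma \ref{lem:proj} in the appendix. For $l=1,2,3$ we set
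\[
U_l\coloneqq\bigcup_{i=1}^N\{x\in P_i:\dist(x,\partial P_i)>l\eta\}.
\]
Choose $\zeta\colon\R^d\to[0,1]$ with Lipschitz constant $1/\eta$ such that $\zeta=1$ on $U_3$ and $\zeta=0$ outside $U_2$, and define
\[
\Phi(x)\coloneqq\zeta(x)x+(1-\zeta(x))\pi(x).
\]
Up to a null set, $\Phi$ maps every $d$-simplex $T$ into itself. Lemma \ref{lem:proj} and $|x-\pi(x)|\le\eta$ show that $\Phi\in W^{1,p}_{\mathrm{loc}}$ and $\int_T|\nabla\Phi|^p\dx\le M|T|$ with $M=M(d,k,p)$.

Let $v_\eta=\sum_av(a)\varphi_a$. Then $v_\eta\circ\Phi\to v$ in $L^\infty$ as $\eta\to0$. If $T$ has distance more than $3\eta$ from all hyperplanes of the arrangement, then $v_\eta=v$ on $T$, and either $T\subset U_3$ or $\nabla v=0$ on $T$ or $\rank\nabla v>k$ on $T$. In the first two cases $v_\eta\circ\Phi=v$ on $T$, and in the third the energy of $v_\eta\circ\Phi$ on $T$ is at most $M$ times that of $v$. The remaining simplices that meet $\supp v$ have total volume $O(\eta)$, and $\nabla v_\eta$ is bounded uniformly in $\eta$. Hence
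\[
\int_\Omega|\nabla(v_\eta\circ\Phi)|^p\dx\le\int_\Omega|\nabla v|^p\dx+M\int_{\{\rank\nabla v>k\}}|\nabla v|^p\dx+O(\eta).
\]
It therefore suffices to prove $v_\eta\circ\Phi\in\overline{\mathcal B}$ for every fixed $\eta<\dist(\supp v,\partial\Omega)$.

\medskip\noindent
\textbf{Step 2: The encoder.} On $P_i$ we write $v=\beta_i\circ\alpha_i$ with affine maps $\alpha_i\colon\R^d\to\R^k$ and $\beta_i\colon\R^k\to\R^m$. After translations in $\R^k$ we may assume that $\alpha_i(P_i)\subset O_i$, where the $O_i$ are open balls whose closures are pairwise disjoint and do not contain $0$. We fix a smooth map $g_0\colon\R^k\to\R^m$ with $g_0(0)=0$ and $g_0=\beta_i$ on $O_i$.

Let $\mathcal V$ be the finite set of vertices in $\supp v$ and let $\delta>0$. We put $z_a=0$ for $a\notin\mathcal V$ and choose points $z_a\in\R^k$ for $a\in\mathcal V$ such that
\begin{enumerate}
\item[(a)] if $a\in P_i$, then $z_a\in O_i$ and $|g_0(z_a)-v(a)|<\delta$;
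\item[(b)] any $k+1$ or fewer members of the family consisting of $0$ and $(z_a)_{a\in\mathcal V}$ are affinely independent.
\end{enumerate}
Both conditions are open, (a) holds for $z_a=\alpha_i(a)$ and (b) is dense, so this is possible. We set $v_a=g_0(z_a)$ if $a$ lies in some $P_i$ and $v_a=v(a)$ otherwise, and define
\[
h\coloneqq\sum_az_a\varphi_a,\qquad\tilde v\coloneqq\sum_av_a\varphi_a,\qquad H\coloneqq h\circ\Phi .
\]
The map $H$ is bounded, of class $W^{1,p}$ and compactly supported in $\Omega$. Since $g_0$ is affine on the convex set $O_i$, we have
\begin{equation}\label{eq:good}
\tilde v=g_0\circ h\quad\text{on every simplex, of any dimension, that is contained in some }P_i.
\end{equation}
Further, $\norm{\tilde v\circ\Phi-v_\eta\circ\Phi}_{W^{1,p}}\le\delta\sum_{a\in\mathcal V}\norm{\varphi_a\circ\Phi}_{W^{1,p}}$. As $\delta$ is arbitrary, it is enough to show $\tilde v\circ\Phi\in\overline{\mathcal B}$ for one choice of points that satisfies (a) and (b).

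\medskip\noindent
\textbf{Step 3: A generic translation.} Let $X'$ be the union of the $j$-faces that are not contained in any $P_i$. The set $Z\coloneqq h(X')$ is a finite union of simplices of dimension at most $j\le k-p$. By (C1) there are $\chi_l\in C_c^\infty(\R^k,[0,1])$ with $\chi_l=1$ on $Z$ and $\sum_l\norm{\chi_l}_{W^{1,p}(\R^k)}^p<\infty$. Fubini's theorem gives
\[
\int_{\R^k}\sum_l\norm{\chi_l(H+y)}_{W^{1,p}(U_2)}^p\,\mathrm dy\le\sum_l\norm{\chi_l}_{W^{1,p}(\R^k)}^p\int_{U_2}(1+|\nabla H|^p)\dx<\infty .
\]
Thus $\chi_l(H+y)\to0$ in $W^{1,p}(U_2)$ for almost every $y$. We pick such a $y$ and add it to all $z_a$ with $a\in U_1$, taking $y$ so small that (a) and (b) persist. No face in $X'$ has a vertex in $U_1$, so $Z$ does not change. Every simplex that meets $U_2$ has all its vertices in $U_1$, so $H$ becomes $H+y$ on $U_2$. From now on $v_a$, $h$, $\tilde v$ and $H$ refer to the new points, and we have
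\begin{equation}\label{eq:chi}
\chi_l\circ h=1\ \text{ on }X',\qquad\chi_l\circ H\to0\ \text{ in }W^{1,p}(U_2).
\end{equation}

\medskip\noindent
\textbf{Step 4: Decoding the skeleton.} For a $j$-face $S$, the image $h(S)$ is a simplex spanned by at most $j+1$ of the points in (b). Let $\gamma_S$ be the affine map on $h(S)$ that sends $z_a$ to $v_a$ for every vertex $a$ of $S$. It is well defined since $v_a=0$ for $a\notin\mathcal V$, and we have $\tilde v=\gamma_S\circ h$ on $S$.

If $h(S)$ and $h(S')$ together have at most $k+1$ vertices, then by (b) they are disjoint or meet in a common face, on which $\gamma_S=\gamma_{S'}$. Otherwise $k=2j$, and they are $j$-simplices without a common vertex. By (b) the affine dependence of their $k+2$ vertices is unique up to a factor and has no zero coefficient. Hence they meet in at most one point, which lies in the relative interior of both. Let $\mathcal D$ be the finite set of all such double points; it is empty for odd $k$. An image $h(S'')$ of dimension less than $j$ does not meet $\mathcal D$, because by the first case it can meet a $j$-simplex $h(S)$ only in a proper face.

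We claim that there are functions $\psi\in C_c^\infty(\R^k,[0,1])$ with $\psi=1$ near $\mathcal D$ for which $\psi\circ h\circ\pi$ is arbitrarily small in $W^{1,p}(\Omega)$. For odd $k$ we take $\psi=0$. For even $k$ we have $p\le j$, so (C1) provides radial cut-offs $\kappa(|\cdot|)$ on $\R^j$ of small norm and small support, and we take $\psi(z)=\sum_{z'\in\mathcal D}\kappa(|z-z'|)$. If $h(S)$ misses $\mathcal D$, then $\psi\circ h=0$ on $S$ once the support is small enough. On the finitely many other $j$-faces $h$ is affine and injective, so $\psi\circ h$ is small in $W^{1,p}(S)$. The claim now follows from Lemma \ref{lem:proj}.

Given such a $\psi$, remove from $h(X)$ small open cubes around the points of $\mathcal D$ on which $\psi=1$ and which do not contain $0$. On the remaining compact polyhedron the maps $\gamma_S$ fit together continuously. We extend the resulting map to a piecewise linear $\gamma\colon\R^k\to\R^m$, by triangulating a large cube compatibly and assigning the value $0$ to the new vertices. Then $\gamma(0)=0$ and
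\begin{equation}\label{eq:gamma}
(1-\psi\circ h)(\gamma\circ h-\tilde v)=0\quad\text{on }X.
\end{equation}

\medskip\noindent
\textbf{Step 5: The decoder.} For $l\ge1$ we define
\[
g_l\coloneqq g_0+\chi_l(1-\psi)(\gamma-g_0).
\]
Then $g_l(0)=0$, and $g_l\circ H\in\overline{\mathcal B}$ by Lemma \ref{lem:closure} in the appendix. On $X$ we have
\[
g_l\circ h-\tilde v=(\psi\circ h)(g_0\circ h-\tilde v).
\]
Indeed, on $X'$ this follows from \eqref{eq:chi} and \eqref{eq:gamma}, and on $X\setminus X'$ both sides vanish by \eqref{eq:good} and \eqref{eq:gamma}. Outside $U_2$ we have $\Phi=\pi$, whereas on $U_2$ we have $g_0\circ H=\tilde v\circ\Phi$ by \eqref{eq:good}. Therefore, almost everywhere,
\[
g_l\circ H-\tilde v\circ\Phi=\begin{cases}(\psi\circ h\circ\pi)\cdot\big((g_0\circ h-\tilde v)\circ\pi\big)&\text{in }\Omega\setminus U_2,\\[.1cm](\chi_l\circ H)\cdot\big(((1-\psi)(\gamma-g_0))\circ H\big)&\text{in }U_2.\end{cases}
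\]
The same identities hold for the gradients, since the gradients of two Sobolev functions agree almost everywhere on their coincidence set. In the first line the second factor is a bounded $W^{1,p}$ function that does not depend on $\psi$. By (C2) we can thus choose $\psi$ such that the product is as small as we like in $W^{1,p}(\Omega)$. With $\psi$ and $\gamma$ fixed, the second line tends to $0$ in $W^{1,p}(U_2)$ as $l\to\infty$, by \eqref{eq:chi} and (C2). This shows $\tilde v\circ\Phi\in\overline{\mathcal B}$.
\end{proof}

The proposition replaces the constraint on the architecture by a finite local penalty, which can be relaxed in the classical way (cf.\ \cite{Dacorogna}). We set $w(A)=|A|^p$ if $\rank A\le k$ and $w(A)=(1+M)|A|^p$ otherwise, and define
\[
\widehat W(A)\coloneqq\inf\left\{\int_Qw(A+\nabla\phi)\dx:\phi\text{ piecewise linear with compact support in }Q\right\}.
\]
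As $w$ is discontinuous, we include the argument.

\begin{lemma}\label{lem:relax}
The function $\widehat W$ is admissible and $|A|^p\le\widehat W(A)\le w(A)$, where the first inequality is strict if $\rank A>k$. For every piecewise linear $v$, every bounded open set $U$ and every $\varepsilon>0$ there is a piecewise linear $\phi$ with compact support in $U$ such that $\norm\phi_\infty\le\varepsilon$ and
\begin{equation}\label{eq:relax}
\int_Uw(\nabla v+\nabla\phi)\dx\le\int_U\widehat W(\nabla v)\dx+\varepsilon .
\end{equation}
\end{lemma}

\begin{proof}
The two bounds follow from Jensen's inequality and the choice $\phi=0$. Suppose that $\rank A>k$ and $\widehat W(A)=|A|^p$. Along a minimising sequence we then have
\[
\int_Q|A+\nabla\phi_i|^p\dx\to|A|^p\quad\text{and}\quad\int_{Q\cap\{\rank(A+\nabla\phi_i)>k\}}|A+\nabla\phi_i|^p\dx\to0 .
\]
Since $\nabla\phi_i$ has mean zero and $|\cdot|^p$ is strictly convex, the first limit forces $\nabla\phi_i\to0$ in measure. This contradicts the second, because all matrices near $A$ have rank larger than $k$.

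To obtain \eqref{eq:relax}, fill $U$ up to a set of small measure with finitely many small disjoint cubes $x_0+sQ$ on each of which $v$ is affine. On such a cube use $s\phi_A((x-x_0)/s)$, where $\phi_A$ is almost optimal for $A=\nabla v$. Only finitely many matrices $A$ occur, so the uncovered set contributes little and $\phi$ is uniformly small.

Applying \eqref{eq:relax} with $U=Q$ to $v(x)=Ax+\phi(x)$ yields
\begin{equation}\label{eq:qc}
\widehat W(A)\le\int_Q\widehat W(A+\nabla\phi)\dx
\end{equation}
for all piecewise linear $\phi$ with compact support in $Q$. Let $A=tA_1+(1-t)A_2$ with $t\in(0,1)$ and $A_1-A_2=b\otimes\nu\ne0$, and let $\omega\ge0$ be a periodic sawtooth function with slopes $1-t$ and $-t$. We insert
\[
\phi_i(x)=b\min\big\{i^{-1}\omega(i\nu\cdot x),\ (\dist(x,\R^d\setminus Q)-i^{-1})_+\big\}
\]
into \eqref{eq:qc}. As $\widehat W$ is locally bounded, the limit $i\to\infty$ gives $\widehat W(A)\le t\widehat W(A_1)+(1-t)\widehat W(A_2)$. Hence $\widehat W$ is continuous, and \eqref{eq:qc} extends to $\phi\in C_c^\infty(Q,\R^m)$ by piecewise linear interpolation.
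\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:gamma}]
Let $u\in W^{1,p}_0$ and choose $v_i\in\mathcal P$ with $v_i\to u$ in norm. By the continuity and growth of $\widehat W$ we have $\int_\Omega\widehat W(\nabla v_i)\dx\to\int_\Omega\widehat W(\nabla u)\dx$. Applying first \eqref{eq:relax} and then Proposition \ref{prop:factor} to each $v_i$, we find $u_i\in\mathcal B$ with $u_i\to u$ in $L^p$ and
\begin{equation}\label{eq:limsup}
\limsup_{i\to\infty}\int_\Omega|\nabla u_i|^p\dx\le\int_\Omega\widehat W(\nabla u)\dx .
\end{equation}
In particular $u_i\rightharpoonup u$.

Next we show $W=\widehat W$. Since $\widehat W$ is admissible, we have $\widehat W\le W$. If $V$ is admissible, then so is $\max\{V,\widehat W\}$. As $\rank\nabla u_i\le k$, Theorem \ref{thm:lsc} and \eqref{eq:limsup} give
\[
\int_\Omega\max\{V,\widehat W\}(\nabla u)\dx\le\liminf_{i\to\infty}\int_\Omega|\nabla u_i|^p\dx\le\int_\Omega\widehat W(\nabla u)\dx .
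\]
Choosing $u$ with $\nabla u=A$ on some ball, we get $V(A)\le\widehat W(A)$. Thus $W=\widehat W$, and the assertions on $W$ follow from Lemma \ref{lem:relax}.

For the liminf inequality, let $u_n\rightharpoonup u$ be arbitrary. Passing to a subsequence, we may assume that $F_n(u_n)$ is bounded above. Then $u_n\in\mathcal A_n$ and the traces of $u_n$ tend to $0$, so $u\in W^{1,p}_0$. Since $|\nabla u_n|^p=W(\nabla u_n)$, Theorem \ref{thm:lsc} gives $F(u)\le\liminf F_n(u_n)$.

For $u\notin W^{1,p}_0$ the constant sequence is a recovery sequence. For $u\in W^{1,p}_0$ we take the sequence from \eqref{eq:limsup}, start it with zeros and repeat its terms so that the $n$-th term lies in $\mathcal A_n$. The penalty vanishes along this sequence, so $\limsup F_n(u_n)\le F(u)$.
\end{proof}

\begin{corollary}[Limits of quasi-minimisers]
Every sequence of quasi-minimisers of $(F_n)_{n\in\mathbb N}$ is bounded in $W^{1,p}$. If it has $u_f$ as a weak accumulation point, then $\rank\nabla u_f\le k$ almost everywhere. If \eqref{S} holds, then in addition:
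\begin{enumerate}
\item The weak accumulation points of sequences of quasi-minimisers are precisely the minimisers of $F$.
\item If $\rank\nabla u_f\le k$ almost everywhere, then every sequence of quasi-minimisers converges to $u_f$ in norm.
\end{enumerate}
\end{corollary}

\begin{proof}
By Friedrichs' inequality the sublevel sets of $F_n$ are bounded uniformly in $n$, and $\inf F_n\le F_n(0)=0$. This gives the boundedness and, with Theorem \ref{thm:gamma}, the first item.

Let $u_n\rightharpoonup u_f$ along a subsequence of quasi-minimisers. The numbers $\int_\Omega|\nabla u_n|^p\dx+p\lambda_n\int_{\partial\Omega}|u_n|^p\,\mathrm ds$ are bounded; let $c$ be any of their accumulation points. Comparing $u_n$ with $tu_n\in\mathcal A_n$ shows that $t=1$ minimises $ct^p/p-tf(u_f)$ over $t>0$. Hence $c=f(u_f)=\int_\Omega|\nabla u_f|^p\dx$. By uniform convexity the subsequence converges in norm, and so $\rank\nabla u_f\le k$ almost everywhere.

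Finally, if \eqref{S} holds and $\rank\nabla u_f\le k$ almost everywhere, then $W(\nabla u_f)=|\nabla u_f|^p$. Since $W\ge|\cdot|^p$, it follows that $u_f$ is the only minimiser of $F$. Thus $u_n\rightharpoonup u_f$, and we have just seen that this convergence is strong.
\end{proof}

\subsection{Rigidity for large exponents}

We now show that Theorem \ref{thm:gamma} fails for every $p>\lceil k/2\rceil$. The obstruction does not depend on the depth or on the continuous activation function. It comes from the generalised van Kampen--Flores theorem, whose short proof we recall from \cite{BFZ}.

\begin{lemma}\label{lem:vKF}
Let $q=\lceil k/2\rceil$ and let $K$ be the $q$-skeleton of a simplex $\Delta$ with $k+3$ vertices. Every continuous map $h\colon K\to\R^k$ takes the same value at two points in disjoint faces of $K$.
\end{lemma}

\begin{proof}
The topological Radon theorem of \cite{BB} states that every continuous map $\Delta\to\R^{k+1}$ identifies two points in disjoint faces. We extend $h$ to $\Delta$ and apply this to $(h,\dist(\cdot,K))$. One of the two faces has at most $\lfloor(k+3)/2\rfloor=q+1$ vertices. So one of the two points lies in $K$, and hence both do. The smallest faces containing them are disjoint faces of $K$.
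\end{proof}

\begin{theorem}[Rigidity]\label{thm:rigid}
Let $p>\lceil k/2\rceil$ and let $u_n=g_n\circ h_n$ with continuous maps $h_n\colon\Omega\to\R^k$ and $g_n\colon\R^k\to\R^m$. If $u_n\rightharpoonup u$ in $W^{1,p}$, then $\rank\nabla u\le k$ almost everywhere.
\end{theorem}

\begin{proof}
Along a subsequence, the measures $|\nabla u_n|^p\dx$ converge weakly-$*$ to a finite measure $\mu$. By the differentiation theorems for measures and Sobolev functions (cf.\ \cite{EG}), almost every $x_0\in\Omega$ has the following properties, where $A=\nabla u(x_0)$:
\begin{equation}\label{eq:blowup}
\limsup_{r\to0}\frac{\mu(\overline{B_{2r}(x_0)})}{r^d}<\infty,\qquad\lim_{r\to0}\int_{B_2}\Big|\frac{u(x_0+rx)-u(x_0)}r-Ax\Big|^p\dx=0 .
\end{equation}
Suppose that $\rank A>k$ at such a point. Then $A$ is injective on a subspace of dimension $k+1$. We take a $(k+1)$-simplex in the unit ball of this subspace and subdivide it by joining its barycentre to all proper faces. Since $q\le k$, the $q$-skeleton of this subdivision is a copy of the complex $K$ from Lemma \ref{lem:vKF}. There is $\delta>0$ such that $|Ax-Ax'|\ge2\delta$ whenever $x$ and $x'$ lie in disjoint faces of $K$.

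For small $r$ consider the continuous function
\[
v_{n,r}(x)\coloneqq\frac{u_n(x_0+rx)-u(x_0)}r-Ax,\qquad x\in B_2 .
\]
Let $y\in B_1$. Lemma \ref{lem:vKF}, applied to $x\mapsto h_n(x_0+r(x+y))$, gives $x,x'\in K$ with
\[
|v_{n,r}(x+y)-v_{n,r}(x'+y)|=|Ax-Ax'|\ge2\delta .
\]
Hence $\max_{K+y}|v_{n,r}|\ge\delta$. For almost every $y$, the restrictions of $v_{n,r}$ to the $q$-faces of $K+y$ are of class $W^{1,p}$. As $p>q$, this space embeds compactly into the continuous functions on each face. Ehrling's lemma therefore gives, for every $\varepsilon>0$, a constant $C_\varepsilon$ independent of $n$, $r$ and $y$ with
\[
\delta^p\le\int_{K+y}\big(\varepsilon|\nabla v_{n,r}|^p+C_\varepsilon|v_{n,r}|^p\big)\,\mathrm d\mathcal H^q .
\]
Integrating over $y\in B_1$ we arrive at
\[
\delta^p|B_1|\le\mathcal H^q(K)\int_{B_2}\big(\varepsilon|\nabla v_{n,r}|^p+C_\varepsilon|v_{n,r}|^p\big)\dx .
\]
We let first $n\to\infty$ and then $r\to0$. By \eqref{eq:blowup} and Rellich's theorem the second term vanishes in the limit, while the first is at most $C\varepsilon$ with $C$ independent of $\varepsilon$. For small $\varepsilon$ this is a contradiction.
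\end{proof}

\subsection{The effective energy density}

We return to the range \eqref{S}. Let $\sigma=(\sigma_1,\sigma_2,\dots)$ be the singular values of $A$ in decreasing order, and let $e_l$ denote the elementary symmetric polynomial of degree $l$. The function
\[
N_l(A)\coloneqq\inf\Big\{\sum_i\frac{\sigma_i^2}{t_i}:0<t_i\le1,\ \sum_it_i\le l\Big\}
\]
is the square of the spectral $l$-support norm (cf.\ \cite{MPS}). In particular it is convex, and it equals $|A|^2$ if $\rank A\le l$.

\begin{definition}[Priority sampling, \cite{DLT}]
Let $r=\rank A>k$ and let $\xi_1,\dots,\xi_r$ be independent and uniformly distributed in $(0,1)$. Set $R_i=\sigma_i/\xi_i$ and let $\tau$ be the $(k+1)$-st largest of these numbers. The \emph{priority sample} is the random vector $Y\in\R^r$ with $Y_i=\max\{\sigma_i,\tau\}$ if $R_i>\tau$ and $Y_i=0$ otherwise.
\end{definition}

The vector $Y$ has mean $\sigma$ and almost surely exactly $k$ non-zero entries. It is proved in \cite{Szegedy} that for $k\ge2$ the sum of the variances of the $Y_i$ is at most that of the optimal threshold scheme with $k-1$ samples on average. In our notation this reads
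\begin{equation}\label{eq:szegedy}
\mathbb E|Y|^2\le N_{k-1}(A).
\end{equation}
We use this result only for the upper bound in the last item below.

\begin{theorem}[Effective density]\label{thm:density}
Assume \eqref{S}.
\begin{enumerate}
\item If $\rank A>k$, then $W(A)\le\mathbb E|Y|^p$.
\item If $p$ is an integer, then
\[
W(A)\ge k^{p/2}\binom kp^{-1}e_p(\sigma),
\]
with equality whenever $\sigma_1=\dots=\sigma_k$.
\item If $p=2$, then $N_k\le W\le N_{k-1}\le\frac k{k-1}N_k$, and $W$ is not convex.
\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{Step 1.} Let $A=\sum_{i\le r}\sigma_i\,b_i\otimes\nu_i$ be a singular value decomposition with $r=\rank A>k$. The function $\omega(x)\coloneqq W(\sum_ix_i\,b_i\otimes\nu_i)$ on $\R^r$ is continuous and convex in each variable. It is at most $C|x|^p$, and equals $|x|^p$ if $x$ has at most $k$ non-zero entries. For $t\ge0$ we set
\[
Y_i(t)\coloneqq\max\{\sigma_i,t\}\,\mathbf 1_{\{R_i>t\}},
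\]
so that $Y(0)=\sigma$ and $Y(\tau)=Y$. Since $\mathbb P(R_i>t)=\sigma_i/\max\{\sigma_i,t\}$, the $Y_i(t)$ are independent right-continuous martingales. They remain independent when conditioned on their joint past. Jensen's inequality, applied to one coordinate after the other, thus shows that $\omega(Y(t))$ is a submartingale.

Now $\tau$ is the first time at which at most $k$ coordinates are non-zero, so it is a stopping time, and $W(A)\le\mathbb E\,\omega(Y(t\wedge\tau))$ for all $t$. We have $|Y(t\wedge\tau)|\le\sqrt r\max\{\sigma_1,\tau\}$ and $\mathbb P(\tau>t)=O(t^{-k-1})$. As $p<k+1$, dominated convergence for $t\to\infty$ gives the first item.

\medskip\noindent
\textbf{Step 2.} Let $V(A)$ be the right hand side in the second item. The number $e_p(\sigma)$ is the nuclear norm of the matrix $\wedge^pA$ of $p\times p$ minors, so $V$ is quasiconvex and has growth of order $p$. If $\rank A\le k$, the inequalities of Maclaurin and Cauchy--Schwarz give
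\[
\binom kp^{-1}e_p(\sigma)\le\Big(\frac{\sigma_1+\dots+\sigma_k}k\Big)^p\le k^{-p/2}|A|^p,
\]
with equality if $\sigma_1=\dots=\sigma_k$. Hence $V$ is admissible and $V\le W$, and it remains to prove equality when $\rank A>k$ and $\sigma_1=\dots=\sigma_k$.

In this case the $k$ non-zero entries of $Y$ coincide. Indeed, they all equal $\tau$ if $\tau\ge\sigma_1$, and otherwise they are $\sigma_1,\dots,\sigma_k$ because $R_i>\sigma_i$. Thus $|Y|^p=k^{p/2}\binom kp^{-1}e_p(Y)$. Since $e_p$ is affine in each variable, the argument of Step 1 applies to $\pm e_p$ and gives $\mathbb E\,e_p(Y)=e_p(\sigma)$. Therefore $W(A)\le\mathbb E|Y|^p=V(A)$.

\medskip\noindent
\textbf{Step 3.} Let $p=2$. The function $N_k$ is admissible, so $N_k\le W$. The inequality $W\le N_{k-1}$ is clear if $\rank A\le k$, and follows from the first item and \eqref{eq:szegedy} otherwise. Multiplying the $t_i$ by $(k-1)/k$ gives $N_{k-1}\le\frac k{k-1}N_k$. Finally, the diagonal matrix $E$ with $k+1$ ones satisfies $W(E)=k(k+1)/(k-1)$ by the second item. It is the average of the $k+1$ matrices obtained from $\frac{k+1}kE$ by deleting one non-zero entry, and on these $W$ has the smaller value $(k+1)^2/k$.
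\end{proof}

\subsubsection*{The Laplace equation: An example with a discontinuous limit}

The limit problem can lose both the uniqueness and the regularity of the original one. We illustrate this with inhomogeneous boundary values. Let $p=2$, $m=d$ and $4\le k<d$, and let $\Omega$ be the unit ball. The problem
\begin{align*}
\Delta u&=0\quad\text{in }\Omega\\
u(x)&=x\quad\text{on }\partial\Omega
\end{align*}
is solved by the identity, whose Dirichlet energy is $\frac d2|\Omega|$. We allow arbitrary widths outside the bottleneck and minimise
\[
G_n(u)=\frac12\int_\Omega|\nabla u|^2\dx+\lambda_n\int_{\partial\Omega}|u(x)-x|^2\,\mathrm ds\quad\text{over }\mathcal A_\infty\coloneqq\bigcup_{l\in\mathbb N}\mathcal A_l .
\]

\begin{proposition}
In this situation we have
\[
\lim_{n\to\infty}\inf_{\mathcal A_\infty}G_n=\frac{d-1}{k-1}\cdot\frac d2|\Omega| .
\]
Both the identity and the map $x/|x|$ are weak $H^1$ limits of sequences of quasi-minimisers.
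\end{proposition}

\begin{proof}
A sequence in $\mathcal A_\infty$ along which $G_n$ is bounded is bounded in $H^1$, and each of its weak accumulation points $u$ has the boundary values $x$. We have $(\tr A)^2-\tr(A^2)=2\tr(\wedge^2A)\le2e_2(\sigma)$, and the integral of a $2\times2$ minor of $\nabla u$ depends only on the boundary values of $u\in H^1$. Theorem \ref{thm:density} thus yields
\begin{equation}\label{eq:null}
\int_\Omega W(\nabla u)\dx\ge\frac1{k-1}\int_\Omega\big((\tr\nabla u)^2-\tr((\nabla u)^2)\big)\dx=\frac{d(d-1)}{k-1}|\Omega| .
\end{equation}
Together with Theorem \ref{thm:lsc} this proves the lower bound for the limit.

Now let $u$ be one of the two maps in the statement. Its gradient is a positive multiple of an orthogonal projection of rank at least $d-1\ge k$, so by Theorem \ref{thm:density} equality holds in \eqref{eq:null}. Extend $u$ to an element of $H^1_0(B_2,\R^d)$ and take a recovery sequence $(u_i)$ on $B_2$ from Theorem \ref{thm:gamma}. Theorem \ref{thm:lsc} on the annulus $B_2\setminus\overline\Omega$ shows that
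\[
\limsup_{i\to\infty}\int_\Omega|\nabla u_i|^2\dx\le\int_\Omega W(\nabla u)\dx .
\]
As the trace operator into $L^2(\partial\Omega)$ is compact, there are indices $i_n\to\infty$ with $\lambda_n\int_{\partial\Omega}|u_{i_n}-x|^2\,\mathrm ds\to0$. Then $G_n(u_{i_n})$ converges to the asserted value, which proves both claims.
\end{proof}

\section{Conclusions and further research}

The density hypothesis in the convergence theorem of \cite{MZ19} cannot be moved from the norm topology to the weak topology, not even for a system of decoupled Poisson problems and networks with exact boundary values. In the range \eqref{S}, a layer of width $k$ replaces the integrand $|A|^p$ by $W(A)$, whatever the growth of the penalty. For $p>\lceil k/2\rceil$ it confines all limits to gradients of rank at most $k$. Our results have the following limitations.
\begin{enumerate}
\item They are qualitative, and they concern exact integrals and global quasi-minimisers.
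\item For $p>\lceil k/2\rceil$ we give a necessary condition for weak limits, but no formula for a $\Gamma$-limit.
\end{enumerate}

We leave the following questions open.
\begin{enumerate}
\item What happens for odd $k\ge3$ at $p=(k+1)/2$? For the Poisson problem this is the single width $k=3$.
\item Is $W(A)=\mathbb E|Y|^p$ for all matrices of rank larger than $k$?
\item How fast does $\inf F_n$ approach $\min F$ as the width grows?
\end{enumerate}

\appendix
\section*{Appendix}

We use the triangulation from the proof of Proposition \ref{prop:factor}, with simplices of diameter $\eta$, hat functions $\varphi_a$ and $j$-skeleton $X$. Let $s(x)$ be the $(j+2)$-nd largest of the numbers $\varphi_a(x)$ and set
\[
\pi(x)\coloneqq\frac{\sum_a(\varphi_a(x)-s(x))_+\,a}{\sum_a(\varphi_a(x)-s(x))_+}.
\]

\begin{lemma}[Projection onto the skeleton]\label{lem:proj}
Let $1\le j<d$ and $p<j+1$. The map $\pi$ sends almost every point of a $d$-simplex $T$ to $T\cap X$. For every Lipschitz map $G$ on $\R^d$ we have $G\circ\pi\in W^{1,p}_{\mathrm{loc}}$ and
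\[
\int_T|G\circ\pi|^p\dx\le C\eta^{d-j}\int_{T\cap X}|G|^p\,\mathrm d\mathcal H^j,\qquad\int_T|\nabla(G\circ\pi)|^p\dx\le C\eta^{d-j}\int_{T\cap X}|\nabla_XG|^p\,\mathrm d\mathcal H^j,
\]
where $\nabla_X$ is the tangential gradient and $C=C(d,j,p)$.
\end{lemma}

\begin{proof}
The map $\pi$ is defined and locally Lipschitz outside the closed set $\Sigma$ on which the $j+2$ largest hat functions coincide. For $x\in T\setminus\Sigma$ it is a convex combination of at most $j+1$ vertices of $T$. Locally, $\Sigma$ is contained in finitely many affine subspaces of codimension $j+1\ge2$, so almost every line parallel to a coordinate axis misses it. Hence $G\circ\pi$ is absolutely continuous on almost all such lines, and it remains to prove the estimates.

By scaling we may assume $\eta=1$. We split $T$ into finitely many regions on each of which $\varphi_{a_0}\ge\dots\ge\varphi_{a_d}$ for some ordering of the vertices. The $d$ functions $t_i=\varphi_{a_i}-\varphi_{a_{j+1}}$, $i\ne j+1$, are affine coordinates that are bounded on $T$. On such a region we have
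\[
\pi=\frac1r\sum_{i=0}^jt_ia_i,\qquad\text{where }t_0,\dots,t_j\ge0\text{ and }r\coloneqq t_0+\dots+t_j\le1 .
\]
Thus $|\nabla\pi|\le C/r$, and $\mathrm dt_0\cdots\mathrm dt_j$ is a constant multiple of $r^j\,\mathrm dr\,\mathrm d\mathcal H^j(\pi)$. Both estimates follow, because $\int_0^1r^{j-p}\,\mathrm dr<\infty$.
\end{proof}

\begin{lemma}[Sobolev encoders]\label{lem:closure}
Let $H\in W^{1,p}(\Omega,\R^k)$ be bounded with compact support in $\Omega$. Let $g=\tilde g+\xi\gamma$, where $\tilde g\colon\R^k\to\R^m$ and $\xi\colon\R^k\to\R$ are smooth and $\gamma\colon\R^k\to\R^m$ is piecewise linear. If $g(0)=0$, then $g\circ H\in\overline{\mathcal B}$.
\end{lemma}

\begin{proof}
Assume first that $g$ is smooth. By mollification and interpolation we find uniformly bounded piecewise linear maps $H_i$ with compact support in $\Omega$ such that $H_i\to H$ in $W^{1,p}$. The chain rule gives $g\circ H_i\to g\circ H$ in $W^{1,p}$. After cutting off $g$ outside a large ball, we replace it by its interpolants $g^{(l)}$ on finer and finer Kuhn triangulations that have $0$ as a vertex. The Lipschitz constant of $g-g^{(l)}$ tends to $0$, so the maps $g^{(l)}\circ H_i\in\mathcal B$ converge to $g\circ H_i$ in $W^{1,\infty}$.

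In the general case, let $\gamma_\varepsilon$ be the mollification of $\gamma$ and $g_\varepsilon=\tilde g+\xi\gamma_\varepsilon$. By the first part $(g_\varepsilon-g_\varepsilon(0))\circ H\in\overline{\mathcal B}$. Since $\gamma_\varepsilon\to\gamma$ uniformly, it suffices to show that $\nabla\gamma_\varepsilon(H)\nabla H$ converges in $L^p$. The space $\R^k$ is the disjoint union of the finitely many relatively open faces $S$ of a hyperplane arrangement on whose cells $\gamma$ is affine. At almost every $x$ with $H(x)\in S$ the range of $\nabla H(x)$ is parallel to $S$, because the gradient of a Sobolev function vanishes almost everywhere on a level set. All cells that meet a small ball around $H(x)$ contain $S$ in their closure, so the derivatives of $\gamma$ parallel to $S$ are constant on this ball. Hence $\nabla\gamma_\varepsilon(H(x))\nabla H(x)$ does not depend on $\varepsilon$ once $\varepsilon$ is small. It is bounded by a constant multiple of $|\nabla H(x)|$, and dominated convergence completes the proof.
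\end{proof}

\end{document}
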